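# A Short Proof of Exact Recovery in the Balanced Stochastic Block Model with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sima, Zhao, and Huang showed that a semi-definite program (SDP) attains the exact recovery threshold of the balanced two-community stochastic block model when each node carries $\gamma\log n$ i.i.d. samples. This paper gives a short, self-contained proof of their theorem and of the matching converse. The proof needs no multipliers for the balance constraints, no method of types, and no imported theorem on random matrices. The sharp spectral estimate used in earlier analyses is replaced by a weaker one, which follows from counting walks two steps at a time.**

## I. Introduction

The stochastic block model (SBM) [1] is a random graph whose edge probabilities depend on hidden node labels. Exact recovery asks for all of these labels. For two equal communities and logarithmic degrees, the threshold for exact recovery was found in [2], [3]. The works of [4], [5] showed that semi-definite programming (SDP) attains it.

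Data observed at the nodes can lower the threshold. The resulting limits were studied in [6], [7], and more recently in [8]. SDP algorithms for several kinds of node data were analyzed in [9], and spectral algorithms in [10]. Sima, Zhao, and Huang [11] treated the balanced model with $\gamma\log n$ samples per node. Their main theorem states that the true labeling gives the unique optimum of an SDP whenever a Chernoff information $I_+$ exceeds $1$.

The proof in [11] constructs $2n+2$ dual variables, applies eigenvalue interlacing, and matches exponents from Sanov's theorem with $I_+$. Its deepest ingredient is the bound $\|A-\mathbb EA\|=O(\sqrt{\log n})$ for the adjacency matrix $A$. This is quoted from [12], where it is proved by a net argument and a discrepancy analysis. The work of [4] derives the same bound from Seginer's theorem and Talagrand's inequality, and [5] relies on the sharp norm estimates of [13]; see [14] for recent estimates of this kind. The matrix Bernstein inequality gives only $O(\log n)$, which is not enough.

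This paper reproves both theorems of [11], with three simplifications. First, any spectral bound of order $o(\log n)$ suffices, and we obtain $O(\log^{3/4}n)$ by an elementary count. Second, we test optimality only on vectors that sum to zero on each community. The block means of the data vanish on these vectors, so the balance multipliers and the interlacing step disappear. Third, a single moment generating function gives the exponent $I_+$ in both directions.

Several ingredients are borrowed. The matrix $M$ in Section IV is the usual certificate of [2], [4], [5], [11] without its balance multipliers, and imposing balance through a subspace goes back to [15]. Counting walks by their new and old steps is the method of Füredi and Komlós [16]. What we add to it is the pairing of steps in Lemma 2, which we have not seen elsewhere. The converse combines the small test set of [2] with a standard large deviations argument of Gärtner–Ellis type [17].

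Section II describes the model and computes the moment generating function. Section III states the threshold and proves the converse. Section IV proves the main theorem on the SDP, and Section V concludes.

## II. Preliminaries

Fix $a>b>0$ and $\gamma>0$, and let $n$ be even. The label vector $Y$ is uniform over the balanced vectors in $\{\pm1\}^n$, that is, those with sum zero. Given $Y$, all edges and samples are independent. Two distinct nodes are adjacent with probability $p=a\frac{\log n}{n}$ if their labels agree, and with probability $q=b\frac{\log n}{n}$ otherwise. The adjacency matrix is denoted by $A$. Node $i$ carries $m=(\gamma+o(1))\log n$ samples $X^i_1,\dots,X^i_m$, with law $P_0$ if $Y_i=1$ and law $P_1$ if $Y_i=-1$. This is the balanced SBM with side information (SBMSI).

As is implicit in [11], the laws $P_0,P_1$ are fixed, distinct, and have the same support. Equal laws would make $Y$ and $-Y$ indistinguishable, and unequal supports would leave the SDP undefined. We also take $\ell=\log(P_0/P_1)$ to have finite variance under both laws. This is automatic on a finite alphabet and weaker than the fourth moments used in [11]. Remark 2 removes this last assumption.

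**Definition 1** (Exact Recovery)**.** *Exact recovery is solvable if some estimator $\hat Y=\hat Y(A,X)$ satisfies $P_e:=P(\hat Y\ne Y)\to0$ as $n\to\infty$.*

For $t\in[0,1]$, let

$$F_1(t)=\frac{a+b-a^{1-t}b^t-a^tb^{1-t}}{2}-\gamma\log\sum_x P_0(x)^{1-t}P_1(x)^t,$$

let $F_{-1}(t)=F_1(1-t)$, and define

$$I_+=\max_{0\le t\le1}F_1(t)=\max_{0\le t\le1}F_{-1}(t).\tag{1}$$

Both functions are continuous, strictly concave, differentiable on $(0,1)$, and zero at the endpoints. Each therefore has a unique maximizer, which lies in $(0,1)$. The quantity $I_+$ agrees with that of [11, Eqs. (5)–(7)], where it is written out as $F_1(\lambda)-\lambda F_1'(\lambda)$ at the maximizer $\lambda$.

From now on we condition on $Y=y$. By symmetry, the choice of $y$ does not matter. "With high probability" means with probability tending to $1$, and $\|\cdot\|$ is the Euclidean or spectral norm. Put

$$\kappa=\log\frac{p(1-q)}{q(1-p)}=\log\frac ab+o(1),\qquad h_i=\frac1\kappa\sum_{j=1}^m\ell(X^i_j).$$

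All balanced labelings $v$ have the same number of agreeing pairs. Hence, up to a term that does not depend on $v$, the log likelihood of $v$ is

$$\frac\kappa4\left(2h^Tv+v^TAv\right).\tag{2}$$

Define the *score* of node $i$ by

$$d_i=y_ih_i+\sum_{j=1}^n y_iy_jA_{ij}.\tag{3}$$

For a node set $H$, let $d_i^H$ be the same expression with the sum restricted to $j\notin H$.

**Lemma 1.** *Let $H$ be a deterministic, possibly empty, set of $o(n)$ nodes. For fixed $t\in[0,1]$, uniformly in $i$,*

$$\mathbb E\,e^{-t\kappa d_i^H}=n^{-F_{y_i}(t)+o(1)}.$$

*Proof.* If $y_i=1$, independence shows that the expectation equals

$$\Big(\sum_xP_0(x)^{1-t}P_1(x)^t\Big)^m\big(1+p(e^{-t\kappa}-1)\big)^{\frac n2-o(n)}\big(1+q(e^{t\kappa}-1)\big)^{\frac n2-o(n)}.$$

Take logarithms, and use $e^\kappa\to a/b$ and $\log(1+u)=u+O(u^2)$. If $y_i=-1$, then $P_0$ and $P_1$ trade places, which turns $F_1$ into $F_{-1}$. □

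## III. Sharp Threshold for Balanced SBMSI

**Theorem 1** ([11, Theorem 1])**.** *In the balanced SBMSI, exact recovery is solvable if $I_+>1$. If $I_+<1$, then $P_e\to1$ for every estimator.*

**Remark 1.** *Taking $t=\frac12$ in (1) gives the explicit sufficient condition $(\sqrt a-\sqrt b)^2+\gamma D_{1/2}(P_0\|P_1)>2$, where $D_{1/2}$ is the Rényi divergence of order $\frac12$.*

### A. Proof of Theorem 1

Achievability follows from Theorem 2, whose proof does not use this section. For the converse, fix $\epsilon>0$ with $I_++\epsilon<1$. Fix also a set $H$ consisting of $\lfloor n/\log^2n\rfloor$ nodes from each community.

We first show that for large $n$ and all $i\in H$,

$$P(d_i^H<0)\ge n^{-I_+-\epsilon}.\tag{4}$$

Write $\xi=-\kappa d_i^H/\log n$ and $f=F_{y_i}$, and let $r$ be the maximizer of $f$. Since $f'(r)=0$, we can fix $r<s<t<1$ with $f(s)<f(t)+\epsilon(t-s)$. Checking the cases $\xi\le0$, $0<\xi\le\epsilon$, and $\xi>\epsilon$ gives

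$$n^{s\xi}\le n^{r\xi}+n^\epsilon\,\mathbb 1\{\xi>0\}+n^{t\xi-\epsilon(t-s)}.$$

By Lemma 1, the left side has mean $n^{-f(s)+o(1)}$, and the means of the first and third terms on the right are smaller by a power of $n$. Hence $P(\xi>0)\ge n^{-f(s)-\epsilon-o(1)}$. Since $f(s)<I_+$, this proves (4).

The variables $d_i^H$, $i\in H$, are independent, and $|H|\,n^{-I_+-\epsilon}\to\infty$. So with high probability there are $i,j\in H$ with $y_i=1$, $y_j=-1$, and $d_i^H,d_j^H<0$. Choose the first such pair. This choice is independent of the edges inside $H$, so the probability that $i$ or $j$ has a neighbor in $H$ is at most $2|H|p=o(1)$.

Thus, with high probability, $d_i<0$, $d_j<0$, and $A_{ij}=0$. Exchanging the labels of $i$ and $j$ then preserves balance and changes (2) by $-\kappa(d_i+d_j)>0$, so maximum likelihood fails. Maximum likelihood minimizes $P_e$ under the uniform prior, and therefore $P_e\to1$ for every estimator. □

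## IV. SDP Relaxation

Index the coordinates of $\mathbb R^{n+1}$ by $0,\dots,n$, and let $J_n$ be the all-ones matrix. To relax the maximization of (2), replace $(1,v)(1,v)^T$ by a positive semi-definite matrix $V$. This leads to the program of [11, Eq. (17)]:

$$\begin{aligned}\max_V\ &\operatorname{Tr}(\widetilde BV),\qquad \widetilde B=\begin{pmatrix}0&h^T\\ h&A-\frac12J_n\end{pmatrix},\\ \text{s.t. }&V\succeq0,\quad V_{ii}=1,\quad\sum_{j=1}^n(V_{ij}+V_{ji})=0\quad(0\le i\le n).\end{aligned}\tag{5}$$

Of the balance constraints we use only the consequence $\sum_{i,j\ge1}V_{ij}=0$.

**Theorem 2** ([11, Theorem 2])**.** *Let $I_+>1$ and $g=(1,y)$. With high probability, $gg^T$ is the unique optimal solution of (5).*

*Proof of Theorem 2.* The matrix $gg^T$ is feasible. Let $d_0=h^Ty$ and

$$M=\operatorname{diag}(d_0,d_1,\dots,d_n)-\begin{pmatrix}0&h^T\\ h&A\end{pmatrix}.$$

By (3), $Mg=0$. Every feasible $V$ satisfies $\operatorname{Tr}(\widetilde BV)=\sum_{i=0}^nd_i-\operatorname{Tr}(MV)$. We must therefore show that $\operatorname{Tr}(MV)>0$ for all feasible $V\ne gg^T$.

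Let $U$ be the space of vectors $x=(x_0,z)$ such that $z\in\mathbb R^n$ sums to zero on each community. It is enough to prove that

$$x^TMx>0\quad\text{for all nonzero }x\in U.\tag{6}$$

Indeed, write a feasible $V$ as $\sum_sw_sw_s^T$. Since $\sum_{i,j\ge1}V_{ij}=0$, the last $n$ coordinates of each $w_s$ sum to zero. The averages of $w_s$ over the communities $+1$ and $-1$ are thus $\alpha_s$ and $-\alpha_s$ for some $\alpha_s$, and so $w_s-\alpha_sg\in U$. Because $Mg=0$,

$$\operatorname{Tr}(MV)=\sum_s(w_s-\alpha_sg)^TM(w_s-\alpha_sg).$$

By (6), this is positive unless every $w_s$ is a multiple of $g$. In that case $V_{00}=1$ forces $V=gg^T$.

We now prove (6). The vector $\mathbb Eh$ is constant on each community, and the matrix $\mathbb EA+pI_n$ is constant on each of its four community blocks. For $x\in U$ this gives $z^T\mathbb Eh=0$ and $z^T(\mathbb EA)z=-p\|z\|^2\le0$. Hence

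$$x^TMx\ge d_0x_0^2+\Big(\min_{i\ge1}d_i\Big)\|z\|^2-2\|h-\mathbb Eh\|\,|x_0|\,\|z\|-\|A-\mathbb EA\|\,\|z\|^2.\tag{7}$$

It remains to estimate the four coefficients.

For $i\ge1$, apply Markov's inequality and Lemma 1, with $H=\emptyset$ and $t$ the maximizer of $F_{y_i}$. For fixed $\delta>0$,

$$P(d_i\le\delta\log n)\le n^{t\kappa\delta}\,\mathbb E\,e^{-t\kappa d_i}\le n^{\delta\log(a/b)-I_++o(1)}.\tag{8}$$

Since $I_+>1$, this is $o(1/n)$ when $\delta$ is small. By the union bound, $\min_{i\ge1}d_i\ge\delta\log n$ with high probability.

Each $h_i$ has variance $O(m)$, so $\mathbb E\|h-\mathbb Eh\|^2=O(n\log n)$. By Markov's inequality, with high probability,

$$\|h-\mathbb Eh\|\le\sqrt n\log^{3/4}n.$$

On this event $|d_0-\mathbb Ed_0|\le n\log^{3/4}n$ by the Cauchy–Schwarz inequality. Moreover,

$$\mathbb Ed_0=\frac{nm}{2\kappa}\big(D(P_0\|P_1)+D(P_1\|P_0)\big)$$

is positive and of order $n\log n$. After decreasing $\delta$ if necessary, we get $d_0\ge\delta n\log n$.

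The last coefficient is bounded by the following lemma, proved below.

**Lemma 2.** *With probability at least $1-1/n$, $\|A-\mathbb EA\|=O(\log^{3/4}n)$.*

Insert the four estimates into (7), and use $2\sqrt n\,|x_0|\,\|z\|\le nx_0^2+\|z\|^2$. With high probability, for all $x\in U$,

$$x^TMx\ge\big(\delta\log n-O(\log^{3/4}n)\big)\big(nx_0^2+\|z\|^2\big).$$

This proves (6) for large $n$. □

*Proof of Lemma 2.* Let $W=A-\mathbb EA$, $k=\lceil\log n\rceil$, and $L=np+6k=O(\log n)$. Expand $\mathbb E\operatorname{Tr}(W^{4k})$ as a sum over closed walks of length $4k$ in the complete graph. The entries of $W$ on distinct edges are independent and centered, and $|\mathbb EW_{ij}^r|\le\mathbb EW_{ij}^2\le p$ for $r\ge2$. So a walk contributes only if it uses each of its edges at least twice. It then has $s\le2k$ distinct edges and contributes at most $p^s$.

Call a step *old* if the walk has already traversed its edge, in either direction, and *new* otherwise. Give old steps weight $1$ and new steps weight $p$, and multiply weights along a walk. Then $\mathbb E\operatorname{Tr}(W^{4k})$ is at most the total weight of the walks of length $4k$ with at most $2k$ distinct edges.

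Such a walk has at least $2k$ old steps, so it has $k$ old steps at times of the same parity. Fix these $k$ times and the starting node, in one of at most $n2^{4k}$ ways. No two of these steps are consecutive, and none is the first step, so we may pair each with its predecessor. This cuts the walk into $3k$ blocks: $2k$ single steps and $k$ pairs.

Given the walk before a block, ending at a node $u$, the choices for the block have total weight at most $L$:

- *A single step* has at most $n$ new choices and at most $2k$ old ones. Their total weight is at most $np+2k$.
- *A pair* $u\to v\to w$ has an old second step. The pairs with $w=u$ are determined by their first step, so their total weight is at most $np+2k$. If $w\ne u$, then the edge $\{v,w\}$ was traversed before the block. This leaves at most $4k$ choices for $(v,w)$, each of weight at most $1$.

Multiplying over the blocks gives

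$$\mathbb E\|W\|^{4k}\le\mathbb E\operatorname{Tr}(W^{4k})\le n\,2^{4k}L^{3k}.$$

By Markov's inequality, $P(\|W\|>4L^{3/4})\le n\,16^{-k}\le1/n$. □

**Remark 2.** *The variance assumption on $\ell$ can be dropped. Lemma 1 and the converse do not use it. In the objective gap $\operatorname{Tr}(\widetilde B(gg^T-V))$, the coefficient of $y_ih_i$ is $2(1-y_iV_{0i})\ge0$. It therefore suffices to prove Theorem 2 after lowering each $y_i\ell(X^i_j)$ to $\min\{y_i\ell(X^i_j),K\}$ for a constant $K$. The lowered variables have finite variance, because $\mathbb E\,e^{-y_i\ell(X^i_j)}=1$. By monotone convergence, for large $K$ their means are still positive, and the bound (8) is still $o(1/n)$ for small $\delta$. The rest of the proof is unchanged.*

## V. Conclusion

We have proved the sharp threshold for the balanced SBMSI, and the optimality of the SDP of [11], by elementary means. Above the threshold, every node score is at least a constant multiple of $\log n$, while the competing fluctuations are $O(\log^{3/4}n)$. Deleting coordinate $0$ and the samples gives an equally short proof of the result of [4], [5] that SDP recovers the partition in the ordinary SBM when $(\sqrt a-\sqrt b)^2>2$. Lemma 2 uses only that the edges are independent with probabilities $O(\frac{\log n}{n})$, so it is also available for models with more communities.
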